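# On the Minimum Number of Effective Conductances That Decide Graph Laplacian Definiteness and Power Network Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**—Song, Hill and Liu showed that the definiteness of a signed graph Laplacian is decided by the signs of $N-1$ effective conductances between node sets, where $N$ is the number of nodes on negative edges. This paper asks whether a shorter list would do, and what the shortest lists are. It is proved that $N-1$ conductances are necessary for every signed graph whose positive subgraph is 2-connected, even if there are only $N/2$ negative edges. For a connected positive subgraph the sharp lower bound is $N/2$. When prescribed edges may take either sign and the others are positive, the minimum length is determined for every graph. When all signs are unknown, a list of minimum length decides definiteness if and only if the product of its conductances is the spanning tree polynomial. On a 2-connected graph, the lists of Song, Hill and Liu are then the only shortest ones. The smallest possible bound on the number of nodes per conductance in a shortest list is the treewidth plus one. The lower bounds carry over to the small-disturbance angle stability of power networks.

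## I. Introduction

Consensus in a multi-agent system and angle stability in a lossless power network both require a Laplacian matrix that is positive semi-definite (PSD) with only one zero eigenvalue. This holds automatically on a connected graph with positive weights. With negative weights it has to be verified, and it is desirable to do so through quantities that have a circuit meaning.

Zelazo and Bürger [1] showed that one node-to-node effective resistance per negative edge is enough when no cycle contains two negative edges. For general signed graphs, Chen et al. [2] reduced the problem to the positive definiteness of a multiport matrix indexed by a spanning forest of the negative edges. Song, Hill and Liu [3] obtained a scalar condition by extending effective conductance to pairs of node sets. They order the $N$ nodes that lie on negative edges, and require a positive conductance between each node and the set of its predecessors. This procedure is called sequential inclusion and uses $N-1$ conductances.

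All of these results are upper bounds. There are exponentially many pairs of node sets, and sequential inclusion uses only a very special kind. One may also suspect that it is wasteful. For $m$ disjoint negative edges it takes $2m-1$ conductances, whereas Sylvester's criterion for the multiport matrix takes $m$ determinants. For general matrices, alternatives to Sylvester's criterion by sums of principal minors were studied in [4]. To our knowledge, however, it has not been asked how many effective conductances a given graph requires, or which lists attain the minimum.

We address both questions and make three contributions.

1) Sequential inclusion has minimum length for every signed graph with a 2-connected positive subgraph. The statement holds graph by graph, and the competing lists may use arbitrary node sets. It yields an exact formula for every topology in which a prescribed set of edges may turn negative. If the positive subgraph is only connected, the sharp lower bound is $N/2$.

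2) For unknown signs, the shortest lists are characterized on every connected graph, both by a counting condition and by a product identity. On 2-connected graphs they are exactly the sequential inclusions, which is a converse to the result of [3]. The size of the node sets they need is determined by the treewidth.

3) For power networks, every list that is too short accepts an unstable equilibrium point for some choice of line parameters and injections.

Section II sets up the problem. Section III determines the minimum length, and Section IV characterizes the shortest lists. Section V treats power networks, and Section VI states what remains open. The longer derivations are collected in the Appendix.

## II. Background and problem setup

### A. Preliminaries and notations

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes. Parallel edges are allowed. For weights $w\in\mathbb R^E$, the Laplacian $L$ is the symmetric matrix with
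$$x^TLx=\sum_{e=(i,j)\in E}w_e(x_i-x_j)^2 .$$
We write $L_X$ for its principal submatrix on $X\subseteq V$. The number of negative eigenvalues is denoted by $i_-(\cdot)$, and $i_-(G)$ means $i_-(L)$. We call $w$ *stable* if $L$ is PSD with only one zero eigenvalue.

A non-empty set $S\subseteq V$ is *connected* if the induced subgraph $G[S]$ is connected. A graph is *2-connected* if it has at least three nodes and stays connected after the removal of any one node. A *block* is a maximal connected subgraph without a cut node. The graph $G/X$ is obtained by merging $X$ into one node and discarding loops, with $G/\emptyset=G$.

The spanning tree polynomial $\kappa(G)$ is the sum, over all spanning trees, of the product of their edge weights. It equals $1$ for a single node, and it is multiplicative when two graphs are joined at one node. Put $\kappa_X=\kappa(G/X)$. For $X\neq\emptyset$, the matrix-tree theorem and the invariance of $x^TLx$ under adding constants give
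$$\kappa_X=\det L_{V\setminus X},\qquad i_-(G/X)=i_-(L_{V\setminus X}).\tag{1}$$
We call $w$ *regular* if $\kappa_X\ne0$ for all $X$. Regular weights are dense, and stable weights are regular. A regular $w$ is stable if and only if $i_-(L)=0$.

### B. Effective conductance between node sets: a brief review

**Definition 1 (Effective Conductance [3]).** Let $A,B\subset V$ be disjoint and non-empty, and let $R=V\setminus(A\cup B)$. If $L_R$ is nonsingular, the effective conductance between $A$ and $B$ is
$$g(A,B)=\mathbf 1_A^T\,(L/L_R)\,\mathbf 1_A .$$
Here $L/L_R$ is the Schur complement and $\mathbf 1_A$ is the indicator vector of $A$.

Delete the row and column of the node $B$ from the Laplacian of $G/A/B$. The remaining matrix contains $L_R$, with Schur complement $g(A,B)$. The determinant and inertia formulas for Schur complements [5] therefore give
$$g(A,B)=\frac{\kappa(G/A/B)}{\kappa_{A\cup B}},\tag{2}$$
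$$i_-(G/A/B)-i_-\big(G/(A\cup B)\big)=\begin{cases}1,& g(A,B)<0,\\ 0,& g(A,B)\ge 0.\end{cases}\tag{3}$$

**Lemma 1** ([3, Theorems 2 and 6]).

(a) If $w$ is stable, then every effective conductance is positive.

(b) Let $w$ be regular, and let $u_1,\dots,u_s$ be distinct nodes that include the ends of all negative edges. Put $U_k=\{u_1,\dots,u_k\}$. Then $w$ is stable if
$$g(\{u_{k+1}\},U_k)>0,\qquad k=1,\dots,s-1.\tag{4}$$

We refer to the list in (4) as a *sequential inclusion* of $U_s$.

### C. Sign patterns and criteria

**Definition 2 (Sign Pattern).** A sign pattern consists of two sets with $E_+\cup E_-=E$, namely the edges that may be positive and the edges that may be negative. Edges in both sets are *free*. Weights *conform* to the pattern if they are nonzero and have permitted signs. The ends of the edges in $E_-$ are the *terminals*, and $N$ is their number.

A signed graph is a pattern with no free edge. We always assume that the positive subgraph $G_+=(V,E_+)$ is connected. Stable conforming weights then exist: make the edges of $E_+$ positive and the other edges sufficiently small. Subgraphs and quotients inherit the pattern.

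**Definition 3 (Criterion).** A *test* is an unordered pair $\{A,B\}$ of disjoint non-empty node sets, called its *sides*. Its *size* is $|A|+|B|$. Given a list $\mathcal T$ of tests, conforming weights are *misleading* if all listed conductances are defined and positive while $i_-(L)>0$. The list is a *criterion* if it has no misleading weights. The minimum length of a criterion is denoted by $\tau(G)$.

Misleading weights form an open set, so they can be taken regular whenever they exist. Thus $\mathcal T$ is a criterion exactly when, for regular conforming weights, stability is equivalent to the positivity of the listed conductances. By Lemma 1,
$$\tau(G)\le N-1\qquad\text{if }E_-\ne\emptyset.\tag{5}$$

## III. Determining the minimum length of a criterion

### A. Splitting a criterion

Our basic operation is to multiply the weights inside a connected set by a large factor. Each conductance then sees either the inside of the set or the outside.

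**Definition 4 (Shorting).** A set $S\subseteq V$ *shorts* the test $\{A,B\}$ if it meets both sides. The list $\mathcal T|S$ consists of the pairs $\{A\cap S,B\cap S\}$, one for each test shorted by $S$. The list $\mathcal T/S$ consists of the images in $G/S$ of the other tests.

**Lemma 2.** Let $\mathcal T$ be a criterion for $G$, and let $S$ be connected in $G_+$. Then $\mathcal T|S$ is a criterion for $G[S]$, and $\mathcal T/S$ is a criterion for $G/S$.

*Proof:* See Appendix A. ∎

### B. Optimality of sequential inclusion

**Theorem 1 (Minimum Length).** If $G_+$ is 2-connected and $E_-\ne\emptyset$, then $\tau(G)=N-1$.

*Proof:* Let $\mathcal T$ be a criterion. Its tests have $2|\mathcal T|$ sides in total. We show that at least $N$ of these sides are singletons and at least $N-2$ are not. Together with (5), this proves the theorem.

*1) Singleton sides.* Let $v$ be a terminal. The set $S=V\setminus\{v\}$ is connected in $G_+$. The graph $G/S$ has two nodes, and the total weight between them can be negative. Hence the empty list is not a criterion for $G/S$. By Lemma 2, some test is not shorted by $S$, and this test has $\{v\}$ as a side. This gives $N$ singleton sides.

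*2) Other sides.* Fix an edge $f=(a,b)\in E_-$. We apply the $st$-numbering theorem [6] to the 2-connected graph $G_++f$. It provides an ordering of $V$, with $a$ first and $b$ last, in which every other node has both an earlier and a later neighbor in $G_+$.

Let $v\notin\{a,b\}$ be a terminal. Let $P$ be the set of nodes before $v$ and $Q$ the set of nodes after $v$. Both sets are connected in $G_+$, so $\mathcal T/P/Q$ is a criterion for the three-node graph $G/P/Q$.

In that graph $f$ joins $P$ to $Q$, and edges of $E_+$ join $v$ to both $P$ and $Q$. Since $v$ is a terminal, an edge of $E_-$ joins it to one of them, say to $P$ (the other case is symmetric). We can therefore choose conforming weights whose totals are
$$w_{PQ}=w_{Pv}=-3,\qquad w_{vQ}=2 .$$
The Laplacian then has diagonal entries $-6,-1,-1$, so it is not PSD. Its spanning tree polynomial equals $-3$, so by (2) the three node-to-node conductances are $1/2$, $3$ and $3$. All are positive. Consequently $\mathcal T/P/Q$ must contain a test that involves all three nodes.

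To count such tests, write each test $\{A,B\}$ of $\mathcal T$ as a word in the letters $\mathsf A,\mathsf B$, by reading the nodes of $A\cup B$ in the fixed order. We have shown that $v$ occupies a position in some word such that the letters before it form a non-empty constant word, and so do the letters after it. Up to exchanging the letters, a word with such a position has one of two forms.

- The word is $\mathsf A^p\mathsf B\mathsf A^q$ with $p,q\ge1$. There is one such position, and the side $A$ is not a singleton.
- The word is $\mathsf A^p\mathsf B^q$. The position is either the last $\mathsf A$, which requires $p\ge2$, or the first $\mathsf B$, which requires $q\ge2$.

In both cases the number of such positions is at most the number of non-singleton sides of the test. There are $N-2$ choices of $v$, and hence at least $N-2$ non-singleton sides. ∎

**Corollary 1 (Arbitrary Topology).** The number $\tau(G)$ is the sum of $\tau(H)$ over the blocks $H$ of $G$. Suppose that every block with at least three nodes has a 2-connected positive subgraph, as is always the case when $E_+=E$. Then
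$$\tau(G)=\sum_H (N_H-1),\tag{6}$$
where $H$ ranges over the blocks that contain an edge of $E_-$, and $N_H$ counts the ends of these edges in $H$. In particular, $\tau(G)=n-1$ if all edges are free.

*Proof:* The node set $S$ of a block is connected in $G_+$, and the blocks of $G/S$ are the other blocks of $G$. Lemma 2 and induction give $\tau(G)\ge\sum_H\tau(H)$.

Conversely, by (2) and the multiplicativity of $\kappa$, a test inside a block has the same conductance in the block as in $G$. Since $L$ is the sum of the Laplacians of the blocks, criteria for the blocks together form a criterion for $G$.

A block without edges of $E_-$ needs no test, and a two-node block with such an edge needs one. Theorem 1 covers the remaining blocks and gives (6). ∎

**Theorem 2 (Positive Subgraphs with Cut Nodes).** Every pattern satisfies $\tau(G)\ge N/2$. For every $m\ge1$ there is a 2-connected signed graph with $N=2m$ and $\tau(G)=m$.

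*Proof:* Let $\mathcal T$ be a criterion and $v$ a terminal. Contract the components of $G_+-v$ one after another, applying Lemma 2 each time. Now $v$ is joined to every other node by an edge of $E_+$, and to some node $x$ by an edge of $E_-$. By Lemma 2 with $S=\{v,x\}$, some remaining test involves $v$. Thus $v$ lies in a side of a test that is shorted by no component of $G_+-v$. Assign $v$ to that side.

Suppose that two terminals $v,v'$ are assigned to the side $A$ of the same test $\{A,B\}$. A shortest path in $G_+$ from $B$ to $\{v,v'\}$ ends at one of them, say $v$, and avoids $v'$. Then a component of $G_+-v'$ shorts the test, which is a contradiction. Hence $2|\mathcal T|\ge N$.

For sharpness, take a path of positive edges through the nodes $-m,\dots,m$, and add the negative edges $(-i,i)$ for $i=1,\dots,m$. Consider the $m$ tests with sides $A_i=\{-m,\dots,-i\}$ and $B_i=\{i,\dots,m\}$. Let $G_i$ be the subgraph induced by $\{-i,\dots,i\}$, and let $y_i$ be the conductance between $-i$ and $i$ in $G_i$. Then
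$$g(A_i,B_i)=y_i+\sum_{j>i}w_{(-j,j)}\le y_i .$$

Suppose that all $m$ conductances are positive, so that all $y_i>0$. The single node $G_0$ is stable. If $G_{i-1}$ is stable, it remains so after attaching the nodes $\pm i$ by their positive edges. Hence $L_{\{-i+1,\dots,i-1\}}$ is positive definite, and (1)–(3) applied in $G_i$ show that $G_i$ is stable. By induction $G=G_m$ is stable. ∎

**Remark 1.** Corollary 1 contains the situation of [1], where each block has at most one negative edge and one test per negative edge is optimal. At the other extreme, adding $m$ disjoint negative edges to a 2-connected positive graph forces $2m-1$ tests, although $m$ determinant inequalities suffice by [2]. So Theorem 1 cannot be obtained from general lower bounds on the number of polynomial inequalities, such as those going back to Rabin [7].

**Remark 2.** Choosing each test according to the signs found so far does not help. On stable weights all signs are positive, so such an algorithm always runs through the same list before it accepts. That list must be a criterion.

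## IV. Characterizing the shortest criteria

In this section all edges are free and $n\ge2$. By Corollary 1, a shortest criterion has $n-1$ tests.

### A. Product identity and uniqueness

Call two tests *equivalent* if their conductances are the same rational function of $w$.

**Theorem 3 (Shortest Criteria & Spanning Trees).** For a list $\mathcal T$ of $n-1$ tests $\{A_i,B_i\}$, the following statements are equivalent.

(a) $\mathcal T$ is a criterion.

(b) Every connected set $S$ shorts exactly $|S|-1$ tests, and no test is shorted by two disjoint connected sets.

(c) $\prod_{i=1}^{n-1} g(A_i,B_i)=\kappa(G)$ identically in $w$.

(d) For every regular $w$, the number of negative conductances in the list equals $i_-(L)$.

*Proof:* Assume (a), and let $S$ be connected. Lemma 2 and Corollary 1 show that $\mathcal T|S$ has at least $|S|-1$ tests and $\mathcal T/S$ has at least $n-|S|$. These bounds add up to $n-1$, so both are attained. In particular, $\mathcal T/S$ is a shortest criterion for $G/S$.

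Now let $S'$ be connected and disjoint from $S$. By the previous paragraph, it shorts exactly $|S'|-1$ tests of $\mathcal T$, and also exactly $|S'|-1$ tests of $\mathcal T/S$. So it shorts no test that $S$ shorts. This proves (b).

The implications (b)⇒(c)⇒(d) are proved in Appendix B. Finally, (d)⇒(a) holds because misleading weights can be taken regular. ∎

For an ordering $u_1,\dots,u_n$ of $V$, let $K_k$ be the component of $G-U_k$ that contains $u_{k+1}$, with $U_0=\emptyset$. We will use the following consequence of (1) and (2). If $C$ is the component of $G-B$ that contains $v$, then
$$g(\{v\},B)=\frac{\det L_C}{\det L_{C\setminus\{v\}}}.\tag{7}$$

**Theorem 4 (Uniqueness of Sequential Inclusion).** Let $G$ be 2-connected. A list of $n-1$ tests is a criterion if and only if, up to reordering and equivalence of tests, it is a sequential inclusion of $V$.

*Proof:* Sufficiency is Lemma 1. For necessity we use statement (b) of Theorem 3.

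No test has two disjoint paths between its sides. By Menger's theorem, a single node $z$ meets all such paths. Since $G-z$ is connected, one of the sides is $\{z\}$. So the tests can be written as $\{\{v_i\},B_i\}$, $i=1,\dots,n-1$.

For each node $x$, the connected set $V\setminus\{x\}$ shorts $n-2$ tests. Hence exactly one test has $\{x\}$ as a side, and the $v_i$ are distinct. Let $v_0$ be the remaining node. Put $C(v_0)=V$, and for $i\ge1$ let $C(v_i)$ be the component of $G-B_i$ that contains $v_i$.

A connected set $S$ shorts the $i$-th test exactly when $v_i\in S$ and $S\not\subseteq C(v_i)$. Therefore (b) gives
$$\text{every connected } S \text{ has exactly one node } v \text{ with } S\subseteq C(v).\tag{8}$$

We now construct an ordering with $C(u_{k+1})=K_k$ for all $k$, starting from $u_1=v_0$. Given $U_k$, choose a component $K$ of $G-U_k$, and let $u_{k+1}$ be the node that (8) assigns to $K$. Then $K=K_k\subseteq C(u_{k+1})$.

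Suppose that this inclusion is strict. Since $C(u_{k+1})$ is connected, it contains a neighbor $u_j\in U_k$ of $K$. The connected set $K\cup\{u_j\}$ avoids $U_{j-1}$, so it lies in $K_{j-1}=C(u_j)$. It also lies in $C(u_{k+1})$, which contradicts (8).

Thus $C(u_{k+1})=K_k$. By (7), the test of $u_{k+1}$ is equivalent to $\{\{u_{k+1}\},U_k\}$. ∎

**Remark 3.** The conductances of a sequential inclusion are the pivots of Gaussian elimination. For them, (c) is the pivot formula for a determinant and (d) is Jacobi's signature rule. The content of Theorems 3 and 4 is the converse. A shortest list that only has to detect a negative eigenvalue is forced to count all of them, and on a 2-connected graph it is forced to be an elimination.

**Remark 4.** Both hypotheses of Theorem 4 are needed. On the star with center $0$ and leaves $1,\dots,4$, the conductances
$$g(\{0\},\{1,2,3,4\}),\quad g(\{1,2\},\{3,4\}),\quad g(\{1\},\{2\}),\quad g(\{3\},\{4\})$$
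have product $w_{01}w_{02}w_{03}w_{04}$. They form a criterion by Theorem 3, but the second test is not equivalent to any test with a singleton side.

Next take the cycle $1,2,3,4$ with $(1,2)$ and $(3,4)$ free and the other edges positive. Then $g(\{1\},\{2\})$, $g(\{3\},\{4\})$ and $g(\{1,4\},\{2,3\})=w_{12}+w_{34}$ form a shortest criterion. Indeed, the last test leaves at most one negative edge, and Lemma 1 applies to that edge. This list is again not a sequential inclusion.

### B. Size of the tests and treewidth

Let $\partial K$ denote the set of nodes outside $K$ that have a neighbor in $K$. A standard description of the treewidth [8] is
$$\operatorname{tw}(G)=\min_{u_1,\dots,u_n}\ \max_{1\le k<n}|\partial K_k| .\tag{9}$$

**Theorem 5 (Test Size & Treewidth).**

(a) The minimum, over all shortest criteria, of the largest size of a test is $\operatorname{tw}(G)+1$.

(b) If $G$ has the $k\times2k$ grid as a minor, $k\ge2$, then every criterion of any length has a test of size at least $k$.

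*Proof:* Take an ordering that attains (9). By (7), the side $U_k$ in (4) can be replaced by $\partial K_k$. This gives a shortest criterion with tests of size at most $\operatorname{tw}(G)+1$.

Conversely, let $\mathcal T$ be a shortest criterion. The treewidth of $G$ is attained on a block, say with node set $S$. If $|S|=2$, then $\operatorname{tw}(G)=1$ and the lower bound is trivial. Otherwise $\mathcal T|S$ is a shortest criterion for the 2-connected graph $G[S]$, and its tests are no larger than those of $\mathcal T$. The proof of Theorem 4 gives an ordering of $S$ in which the test of $u_{k+1}$ has $\partial K_k$ inside its other side. Now (9) proves (a).

Statement (b) is proved in Appendix C. ∎

**Remark 5.** By (a), a shortest criterion consisting of node-to-node conductances exists only when the underlying simple graph is a tree. Statement (b) limits what longer lists can gain. Every graph of sufficiently large treewidth has a given grid as a minor, and a planar graph of treewidth at least $6r$ has the $r\times r$ grid as a minor [9]. Hence a class of graphs admits criteria with tests of bounded size if and only if its treewidth is bounded. On a planar graph, every criterion has a test of size at least $\lfloor\operatorname{tw}(G)/12\rfloor$.

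## V. Implications for power network stability

### A. Certifying small-disturbance angle stability

Consider the lossless structure-preserving model used in [3], with positive damping coefficients $D_i$:
$$M_i\ddot\theta_i+D_i\dot\theta_i=P_i-\sum_{j:\,(i,j)\in E}V_iV_jB_{ij}\sin(\theta_i-\theta_j).\tag{10}$$
Here $M_i>0$ at generator buses and $M_i=0$ elsewhere. The voltage magnitudes $V_i$ and the line parameters $B_{ij}$ are positive.

At an equilibrium point, give each line the weight $w_{ij}=V_iV_jB_{ij}\cos(\theta_i-\theta_j)$. Lines of negative weight are called *critical*. If the zero eigenvalue of $L$ is simple, then the equilibrium point is hyperbolic in relative angles, and its type (the number of unstable eigenvalues) is $i_-(L)$; see [3, Theorem 8 and its proof]. In particular, every list in Theorem 3 returns the type of an equilibrium point with regular weights.

**Theorem 6 (Stability & Number of Conductances).** Fix the topology, the voltage magnitudes, and angles $\theta$ with $\cos(\theta_i-\theta_j)\ne0$ on every line. Suppose that the non-critical lines connect all buses, and let $\tau$ be the minimum length for the resulting signed graph. For every list of fewer than $\tau$ tests, there are parameters $B_{ij}>0$ and balanced injections such that $\theta$ is a hyperbolic unstable equilibrium point and all listed conductances are positive.

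*Proof:* Take regular misleading weights $w$ for the list, and put $B_{ij}=w_{ij}/(V_iV_j\cos(\theta_i-\theta_j))$. These numbers are positive because $w$ conforms to the pattern. Choose $P_i$ so that the right-hand side of (10) vanishes. Then $\sum_iP_i=0$, and $\theta$ is an equilibrium point with weights $w$. ∎

**Remark 6.** If the non-critical lines keep the network connected after the loss of any one bus, Theorem 1 gives $\tau=N-1$. For such networks, the stability test in [3, Theorem 9(b)] cannot be shortened. Radial parts, such as generator internal buses, are handled by Corollary 1.

### B. An illustrative case study

Take the topology of the IEEE 6-bus system as numbered in [3]. The generator internal buses $1,2,3$ are attached to buses $4,5,6$. The other lines form complete graphs on $\{4,5,7,8\}$ and $\{5,6,8,9\}$, which share the line $(5,8)$.

We choose parameters that allow exact calculation. Let all $V_i=1$, and let
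$$\theta_4=\theta_6=60^\circ,\qquad\theta_5=\theta_8=0^\circ,\qquad\theta_7=\theta_9=-60^\circ .$$
The three generator lines are taken non-critical. They affect neither the type nor the conductances below, so we omit them.

| Lines | $B_{ij}$ | $w_{ij}$ |
|---|---|---|
| (4,5), (7,8), (5,6), (8,9) | 10 | 5 |
| (4,8), (5,7), (6,8), (5,9) | 2 | 1 |
| (5,8) | 1 | 1 |
| (4,7), (6,9) | 5 | −5/2 |

There are two critical lines, but Corollary 1 says that three tests are needed. Let us see how the obvious list of two tests fails.

The weights are invariant under the exchange $4\leftrightarrow7$, $5\leftrightarrow8$, $6\leftrightarrow9$. On symmetric vectors $L$ is PSD. On antisymmetric vectors, in the coordinates $(x_4,x_5,x_6)$, it acts as
$$\begin{bmatrix}1&-4&0\\-4&14&-4\\0&-4&1\end{bmatrix},$$
with eigenvalues $1$ and $(15\pm\sqrt{297})/2$. So the equilibrium point is unstable of type one. The first and last diagonal entries of the inverse of this matrix are $1/9$, which gives
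$$g(\{4\},\{7\})=g(\{6\},\{9\})=9/2>0 .$$
Checking the conductance across each critical line therefore misses the instability. The sequential inclusion $4,7,6,9$ gives the values $9/2$, $-3/10$ and $10/7$, and detects it.

If the signs are unknown, eight tests are needed for the nine buses. The treewidth is $3$, so the best shortest criteria involve at most four buses per test. The ordering $5,8,4,7,6,9,1,2,3$, with the sides $\partial K_k$, provides one.

## VI. Conclusion and future direction

Sequential inclusion is a shortest criterion whenever the positive subgraph is 2-connected, and its blockwise version is shortest on every topology when no edge is forced to be negative. For unknown signs, the shortest criteria are exactly the factorizations of the spanning tree polynomial into effective conductances. On 2-connected graphs these are the sequential inclusions, and the size of their tests is governed by the treewidth.

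Two questions are not settled here. The first is the exact minimum length for a block whose positive subgraph has a cut node, for which we have only the sharp bounds $N/2\le\tau\le N-1$. The second is the classification of shortest criteria when some signs are known, where Remark 4 shows that further lists appear. In addition, our lower bounds concern the signs of conductances, and procedures that combine their numerical values remain to be studied.

## Appendix

### A. Proof in Section III-A

*Proof of Lemma 2:* Let $w'$ and $w''$ be regular conforming weights on $G[S]$ and $G/S$, respectively. Give the edges inside $S$ the weights $tw'$ and the other edges the weights $w''$, and let $t\to+\infty$.

Let $H$ be either $G/A/B$ or $G/(A\cup B)$. Let $H_S$ be the connected subgraph of $H$ formed by the images of the nodes and edges of $G[S]$, and let it have $r+1$ nodes. A spanning tree of $H$ contains at most $r$ edges of $H_S$. It contains exactly $r$ if and only if it is the union of a spanning tree of $H_S$ and one of $H/V(H_S)$. Hence
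$$\kappa(H)=t^r\,\kappa(H_S)\,\kappa\big(H/V(H_S)\big)+O(t^{r-1}),\tag{11}$$
where the two factors are evaluated at $w'$ and $w''$. We insert (11) into (2).

1) Suppose that $S$ shorts $\{A,B\}$. For both choices of $H$, the graph $H/V(H_S)$ is $G/(A\cup B\cup S)$. Its factor is nonzero because $w''$ is regular, and it cancels. The exponent $r$ is larger by one in the numerator, so
$$g(A,B)/t\ \longrightarrow\ g_{G[S]}(A\cap S,B\cap S).$$

2) Suppose that $S$ does not short $\{A,B\}$, say $B\cap S=\emptyset$. For both choices of $H$, the graph $H_S$ is $G[S]/(A\cap S)$. Its factor is nonzero because $w'$ is regular, and it cancels. With $\bar A,\bar B$ the images of $A,B$ in $G/S$, we obtain
$$g(A,B)\ \longrightarrow\ g_{G/S}(\bar A,\bar B).$$

Now assume that one of the lists $\mathcal T|S$ and $\mathcal T/S$ is not a criterion. Choose regular misleading weights on the corresponding graph, and stable conforming weights on the other graph. By Lemma 1(a) and the two limits, all conductances in $\mathcal T$ are defined and positive for large $t$.

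It remains to find a vector $x$ with $x^TLx<0$. If $w''$ is misleading, lift such a vector from $G/S$, keeping it constant on $S$. If $w'$ is misleading, extend such a vector from $G[S]$ by zero and take $t$ large. In both cases $\mathcal T$ has misleading weights, which is a contradiction. ∎

### B. Proofs in Section IV-A

*Proof of Theorem 3, (b)⇒(c):* It suffices to prove the identity for positive weights. Consider a test $\{A,B\}$ of the list. By (b) and Menger's theorem, some node $z$ meets all paths from $A$ to $B$. So $G$ is the union of two connected graphs $G_1$ and $G_2$ that share only $z$, with $A$ in $G_1$ and $B$ in $G_2$. One of them may be a single node. Multiplicativity gives
$$\kappa(G/A/B)\,\kappa(G)=\kappa(G_1/A)\,\kappa(G_2/B)\,\kappa(G_1)\,\kappa(G_2)=\kappa_A\kappa_B ,$$
and therefore
$$g(A,B)=\frac{\kappa_A\,\kappa_B}{\kappa_\emptyset\,\kappa_{A\cup B}}.\tag{12}$$

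We next expand the logarithms of these determinants over connected sets, a device similar to the loop expansion of determinants in [10]. Define numbers $\mu(S)$ for the connected sets $S$, recursively in $|S|$, by requiring
$$\sum_{S\subseteq C}\mu(S)=-\log\kappa_{V\setminus C}\qquad\text{for every connected }C .$$
Here and below, $S$ ranges over connected sets. Then
$$\sum_{S\cap X=\emptyset}\mu(S)=-\log\kappa_X\qquad\text{for every }X\subseteq V.\tag{13}$$
For $X=\emptyset$, this is the defining equation with $C=V$. For $X\ne\emptyset$, each $S$ in the sum lies in exactly one component $C$ of $G-X$, and (1) gives $\kappa_X=\prod_C\det L_C=\prod_C\kappa_{V\setminus C}$.

By inclusion-exclusion, (12) and (13) imply
$$\log g(A,B)=\sum_{S\text{ shorts }\{A,B\}}\mu(S).$$
Since $\kappa_{\{v\}}=\kappa_\emptyset$, equation (13) also gives $\sum_{S\ni v}\mu(S)=0$ for every node $v$. Summing over the list and using (b), we get
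$$\sum_i\log g(A_i,B_i)=\sum_S(|S|-1)\mu(S)=\sum_{v}\sum_{S\ni v}\mu(S)-\sum_S\mu(S)=\log\kappa(G).$$
This is (c). ∎

*Proof of Theorem 3, (c)⇒(d):* We count negative eigenvalues through the roots of the spanning tree polynomial along a line, an idea used in [11]. Fix a regular $w$ and add a variable $z$ to every weight.

Let $H$ be a quotient of $G$. Let $F$ and $F_0$ be its Laplacians for the weights $w$ and for unit weights, each with the same row and column deleted. Then $F_0$ is positive definite, and
$$\kappa(H)=\det(F+zF_0)=\det F_0\prod_j(z+\lambda_j),$$
where the $\lambda_j$ are the eigenvalues of $F_0^{-1/2}FF_0^{-1/2}$. So this polynomial in $z$ has exactly $i_-(H)$ positive roots, counted with multiplicity, where $i_-(H)$ refers to the weights $w$.

By (2), statement (c) is the polynomial identity
$$\prod_i\kappa(G/A_i/B_i)=\kappa(G)\prod_i\kappa_{A_i\cup B_i}.$$
Counting positive roots on both sides gives
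$$i_-(G)=\sum_i\Big[i_-(G/A_i/B_i)-i_-\big(G/(A_i\cup B_i)\big)\Big].$$
By (3), the right-hand side is the number of negative conductances in the list. ∎

### C. Proof in Section IV-B

*Proof of Theorem 5(b):* We perturb a quadratic form with a large kernel on a triangular grid. Such forms were used by Colin de Verdière [12] to obtain large eigenvalue multiplicities.

1) Let $\Delta$ be the graph with nodes $[i,j]$, $1\le i\le j\le k$, and with a triangle on $[i,j]$, $[i,j-1]$, $[i+1,j]$ for each $i<j$. It is a minor of the $k\times2k$ grid: represent $[i,j]$ by the two nodes in row $i$ and columns $2j-i$ and $2j-i+1$.

Since $G$ is connected, contracting suitable connected sets produces a graph that has $\Delta$ as a spanning subgraph. Contraction does not enlarge tests, so by Lemma 2 we may assume that $G$ is such a graph. We construct weights that are misleading for all tests of size less than $k$.

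2) The form
$$q_0(x)=\sum_{i<j}\big(2x_{[i,j]}-x_{[i,j-1]}-x_{[i+1,j]}\big)^2$$
is the form of a PSD Laplacian on $\Delta$. Its kernel $Z$ has dimension $k$, with coordinates $y_i=x_{[i,i]}$. On $Z$, the value $x_{[i,j]}$ is a combination of $y_i,\dots,y_j$ with positive coefficients. Let $\bar Z$ be $Z$ modulo constant vectors.

On $Z$, the edge difference $\ell_{ij}=x_{[i,j-1]}-x_{[i+1,j]}$ involves only $y_i,\dots,y_j$, and its coefficients at $y_i$ and $y_j$ are nonzero. The $\binom k2$ squares $\ell_{ij}^2$ are therefore linearly independent. Indeed, in a nontrivial combination, the monomial $y_iy_j$ of a longest interval that occurs cannot cancel. Since $\dim\bar Z=k-1$, these squares span all quadratic forms on $\bar Z$. Thus every quadratic form on $\bar Z$ is the restriction of a Laplacian form on $\Delta$.

3) For each non-empty node set $X$ with $|X|<k$, choose a nonzero vector $z_X\in Z$ that vanishes on $X$. It is not constant. Choose a Euclidean norm on $\bar Z$, and a linear functional $\ell$ on $\bar Z$ that is nonzero on all of the finitely many $z_X$. For large $c$, the form $\|z\|^2-c\,\ell(z)^2$ is nonsingular, has exactly one negative eigenvalue, and is negative on every $z_X$. Extend it to a Laplacian form $q_1$ by step 2.

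For small $\varepsilon>0$, the form $q_0+\varepsilon q_1$ is nonsingular modulo constants and has exactly one negative eigenvalue. To see this, note that it is positive definite on a complement of $\bar Z$, with Schur complement $\varepsilon q_1|_{\bar Z}+O(\varepsilon^2)$. It is also negative on every $z_X$. These properties survive a small perturbation. So we obtain nonzero regular weights on all edges of $G$ that have these properties and make every effective conductance nonzero.

4) Let $\{A,B\}$ have size less than $k$. The vector $z_{A\cup B}$ shows that $i_-(G/(A\cup B))\ge1$. The form of $G/A/B$ is a restriction of the form of $G$, so $i_-(G/A/B)\le1$. By (3), $g(A,B)$ is not negative, and hence it is positive. The weights are therefore misleading for every list of tests of size less than $k$. ∎
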